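# Worst-case convergence of componentwise fractional programming in resource allocation

Claude

*Autonomous unpublished manuscript*

Keywords: fractional programming, componentwise programming, resource allocation, rate of convergence, lower bounds.

The error of Mjelde's componentwise algorithm after $S$ sweeps through $J$ resources is studied for allocation problems with smooth, strongly concave returns, an affine cost and bounded data. For a single activity, a sufficiently large cost bound and $J$ larger than a constant, the worst-case error is shown to be of the exact order $\sqrt{\min(J,S)}/S$. The best rate that is independent of $J$ is therefore $1/\sqrt S$. The worst case is attained by a problem with identical planning periods, started from the zero allocation and treated period by period. Sorting the resources by cost gives the rate $1/S$.

For three activities with quadratic returns, an example is given in which the error exceeds a positive constant after $J$ sweeps. In this case there is no rate independent of $J$.

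## 1. Introduction

The subject of this paper is the allocation of resources $j=1,\dots,J$ to activities $k=1,\dots,K$ according to:

$$\text{RA: Maximize}\quad z(x)=\frac{f(x)}{g(x)}=\frac{\sum_k r_k(y_k)}{1+\sum_{j,k}\beta_{jk}x_{jk}},\qquad y_k=\sum_j\alpha_{jk}x_{jk}$$

subject to:

$$\sum_k x_{jk}\le h_j,\qquad x_{jk}\ge 0 \tag{1}$$

The number $y_k$ is called the load of activity $k$. A uniform error bound requires a scale for the data, and it is assumed that:

$$0\le\alpha_{jk}\le1,\qquad 0\le\beta_{jk}\le B,\qquad \sum_j h_j\le1 \tag{2}$$

$$r_k\in C^2[0,1],\quad r_k(0)=0,\quad 0\le r_k'\le L,\quad 0<\mu\le -r_k''\le L \tag{3}$$

Exponential, logarithmic and increasing quadratic returns, as used by Luss and Gupta (1975), satisfy (3). It follows that $1\le g\le 1+B$ and that the optimal value $\bar z$ is at most $L$.

The problem with $K=1$ and all $\alpha_{j1}=1$ is denoted by RA1, and the index $k$ is then omitted. With one activity, $\alpha_{j1}=1$ means that resources are measured in effective units.

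Mjelde (1983) combined the methods of Dinkelbach (1967) and Oettli (1974) into the following algorithm.

*Step 1*

Select a feasible $x^0$ and put $n=1$.

*Step 2*

Put $q_n=z(x^{n-1})$. Obtain $x^n$ by maximizing $f-q_ng$ over the row $j\equiv n \pmod J$, the other rows being those of $x^{n-1}$.

*Step 3*

Increase $n$ by one and repeat Step 2.

The steps $n=(s-1)J+1,\dots,sJ$ form sweep $s$, and the error after this sweep is $e_s=\bar z-z(x^{sJ})$. Mjelde proved that the weights $q_n$ increase to $\bar z$, without giving a rate. He included several planning periods by treating each resource in each period as a component, numbered period by period. The number of components may then be very large while $K$ is small.

Rates are known for cyclic optimization of a fixed concave function. Luo and Tseng (1992) proved linear convergence, with constants depending on the individual problem. Beck and Tetruashvili (2013) and Hong et al. (2017) gave bounds of order $1/S$, with constants that grow at least linearly with the number of components. Their type of argument gives $e_S=O(J/S)$ for RA.

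Three earlier examples are closest to the present work. Sun and Ye (2021) showed that a dependence on the number of components is necessary for unconstrained quadratic functions, using a Hessian of full rank. Oswald and Zhou (2017) gave an unconstrained example of rank two, based on projections onto slowly turning lines. Gladin and Ibodova (2026) analysed a problem of rank one with two bounded variables, whose worst-case error is of order $1/S$.

These results leave the worst-case error for a single activity anywhere between $1/S$ and $J/S$. It is shown here that the order is $\sqrt{\min(J,S)}/S$. The upper bound is proved in §2. The lower bound is proved in §3, for every three times continuously differentiable return satisfying (3), when $B$ and $J$ exceed constants determined by that return. In §4 it is shown that the factor $J$ cannot be reduced for three activities.

The letters $C$ and $c$ denote positive constants, which may change from line to line. They depend only on $\mu,L,B$ in §2 and only on $r$ in §3, and they are absolute in §4.

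## 2. Upper bounds for the componentwise algorithm

Let $y^n$ be the load vector of $x^n$, and write $y^{s,j}=y^{(s-1)J+j}$. Let $d_s=e_{s-1}-e_s$ be the increase of the weight in sweep $s$. Since $f(x^{n-1})=q_ng(x^{n-1})$, the gain in $f-q_ng$ at step $n$ is

$$\Gamma_n=f(x^n)-q_ng(x^n)=(q_{n+1}-q_n)g(x^n)$$

**Lemma 1**

*For RA, with $|\cdot|$ the Euclidean norm:*

$$\tfrac12\mu|y^n-y^{n-1}|^2\le\Gamma_n\le(1+B)(q_{n+1}-q_n) \tag{4}$$

$$e_s\le 2L\sum_jh_j|y^{s,J}-y^{s,j}|+2Bd_s \tag{5}$$

*Proof*

The optimality of the new row and $r_k''\le-\mu$ give the first inequality of (4). The second follows from $g\le1+B$.

Let $x=x^{sJ}$ have loads $y_k$, let $q=z(x)$, and let $\bar x$ be optimal. Since $g\ge1$, concavity gives:

$$e_s\le f(\bar x)-qg(\bar x)\le\sum_{j,k}\bigl(\alpha_{jk}r_k'(y_k)-q\beta_{jk}\bigr)(\bar x_{jk}-x_{jk})$$

Row $j$ of $x$ was optimal at step $n=(s-1)J+j$, so that:

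$$\sum_k\bigl(\alpha_{jk}r_k'(y^n_k)-q_n\beta_{jk}\bigr)(\bar x_{jk}-x_{jk})\le0$$

Subtraction gives (5), because $0\le q-q_n\le d_s$ and $\sum_k|\bar x_{jk}-x_{jk}|\le2h_j$, q.e.d.

A *window* is a set of $P$ consecutive sweeps. For a given window, $e$ denotes the error at its end and $D$ the increase of the weight during it.

**Lemma 2**

*Let $R(P)\ge1$ be non-decreasing, and suppose that every window satisfies*

$$Pe\le C_1\bigl(1+PR(P)D\bigr) \tag{6}$$

*Then there is a constant $C_2$, depending only on $C_1$ and $L$, such that $e_S\le C_2/P$ whenever $S\ge C_2PR(P)$.*

*Proof*

Put $R=R(P)$ and $u_i=e_{s+iP}-C_1/P$. Inequality (6) gives $u_{i+1}\le u_i\,C_1R/(1+C_1R)$. Consequently $O(PR)$ sweeps reduce any error $e'$ to at most $C_1/P+e'/4$.

Apply this successively with $P=1,2,4,\dots,2^i$. By induction the error becomes at most $(2C_1+L)2^{-i}$, and $O(2^iR(2^i))$ sweeps are used in total. For a general $P$, take $2^i\le P<2^{i+1}$, q.e.d.

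The next lemma compares all the sweeps of a window simultaneously. A resource can undo in one sweep what it did in another, but this is cheap only if the two loads are nearly equal. Such loads are therefore merged into clusters, within which the opposite moves cancel.

The merging is done by the convex clustering map (Hocking et al. 2011). The idea of controlling displacement by an auxiliary function that is insensitive to small permitted moves was used for products of projections by Kirchheim et al. (2009).

**Lemma 3**

*Let $Y^0,\dots,Y^J\in\mathbb R^P$, $\Delta^j=Y^j-Y^{j-1}$ and $\ell>0$. For each $j$, let $A_j\subseteq\{1,\dots,P\}$ be such that all the numbers $Y_s^{j-1},Y_s^j$ with $s\in A_j$ lie in one interval of length $\ell$. Then, for every $i$:*

$$\|Y^J-Y^i\|_1\le\sum_j\Bigl|\sum_s\Delta_s^j\Bigr|+2\sum_j\sum_{s\notin A_j}|\Delta_s^j|+3\ell P\min(P,\sqrt J) \tag{7}$$

*Proof*

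For $\lambda>0$, let $U=U(Y)$ minimize $\frac12|U-Y|^2+\lambda\sum_{s<t}|U_s-U_t|$. The map $U$ is continuous, and it is characterized by:

$$Y_s-U_s=\lambda\sum_{t\ne s}\tau_{st} \tag{8}$$

where $\tau_{st}=-\tau_{ts}\in[-1,1]$, and $\tau_{st}=1$ if $U_s>U_t$. In particular:

$$\|Y-U(Y)\|_1\le\lambda P^2 \tag{9}$$

A *cluster* is a maximal set of indices with the same value of $U_s$.

Suppose that a set $A$ meets two clusters. Divide all the indices into $p$ lower and $P-p$ upper ones, the upper ones having strictly larger values of $U_s$, in such a way that both parts $A^-$ and $A^+$ of $A$ are non-empty. When (8) is summed over $A^+$ or over $A^-$, the internal terms cancel. Hence the mean of $Y_s-U_s$ is at least $\lambda(2p-P+|A^+|)$ on $A^+$, and at most $\lambda(2p-P-|A^-|)$ on $A^-$. It follows that:

$$\max_{s\in A}Y_s-\min_{s\in A}Y_s>\lambda|A| \tag{10}$$

Now let $Y$ move linearly from $Y^{j-1}$ to $Y^j$ in unit time. By (8), the set of $Y$ giving a prescribed ordered partition into clusters is convex. The segment therefore consists of finitely many intervals, each with a constant ordered partition. On such an interval, the sum of (8) over a cluster $Q$ shows that $\sum_{s\in Q}(Y_s-U_s)$ is constant. The speed of $U$ in the norm $\|\cdot\|_1$ is thus $\sum_Q|\sum_{s\in Q}\Delta^j_s|$.

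If $\lambda|A_j|\ge\ell$, then (10) keeps $A_j$ within a single cluster, and the speed is at most

$$\Bigl|\sum_{s\in A_j}\Delta^j_s\Bigr|+\sum_{s\notin A_j}|\Delta^j_s|\le\Bigl|\sum_s\Delta^j_s\Bigr|+2\sum_{s\notin A_j}|\Delta^j_s|$$

If $\lambda|A_j|<\ell$, the speed is at most $\ell|A_j|+\sum_{s\notin A_j}|\Delta_s^j|$.

Sum over $j$ and use (9) at both ends. For $\lambda=\ell$, the second case occurs only when $A_j$ is empty, and (9) contributes $2\ell P^2$. For $\lambda=\ell\sqrt J/P$, the terms $\ell|A_j|$ of the second case total at most $\ell P\sqrt J$, and (9) contributes $2\ell P\sqrt J$. The better of the two choices gives (7), q.e.d.

The following property of RA1 will be used repeatedly. During a step, $r'(y)$ moves towards $q_n\beta_j$ without passing it. Consequently:

$$\Gamma_n=\int|r'(y)-q_n\beta_j|\,dy \tag{11}$$

where the integral extends over the interval between $y^{n-1}$ and $y^n$.

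**Theorem 1**

*Assume (2) and (3). For every feasible starting point and every $S\ge1$:*

*(a) $e_S\le CJ/S$ for RA;*

*(b) $e_S\le C\sqrt{\min(J,S)}/S$ for RA1;*

*(c) $e_S\le C/S$ for RA1, if $\beta_1\le\dots\le\beta_J$.*

*Proof*

Summation of (5) over a window gives:

$$Pe\le2L\max_j\sum_s|y^{s,J}-y^{s,j}|+2BD \tag{12}$$

(a) This is the standard argument. The sum in (12) is at most the sum of $|y^n-y^{n-1}|$ over the $PJ$ steps of the window. By (4) and the Cauchy–Schwarz inequality, this is at most $C\sqrt{PJD}\le C(1+PJD)$. Thus (6) holds with $R=J$.

(b) Put $R=\min(P,\sqrt J)$ and $\rho=1/(PR)$, and apply Lemma 3 to $Y^j_s=y^{s,j}$. Here $\Delta^j_s$ is the change of $x_j$ in sweep $s$, so $|\sum_s\Delta^j_s|\le h_j$.

Let $A_j$ consist of the sweeps in which $|r'(y)-q_n\beta_j|\le\rho$ at the beginning of the step for resource $j$. The same inequality then holds at the end of that step. Since $q_n$ varies by at most $D$, one may take $\ell=(2\rho+BD)/\mu$.

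For $s\notin A_j$, write $\Delta=\Delta^j_s$. The integrand in (11) decreases along the step, and its value at the midpoint is at least

$$\max\bigl(\rho-L|\Delta|/2,\ \mu|\Delta|/2\bigr)\ge\mu\rho/(2L)$$

Hence $\Gamma_n\ge\mu\rho|\Delta|/(4L)$, and by (4) these steps have total length at most $CD/\rho$. Lemma 3 now bounds the sum in (12) by

$$1+CD/\rho+C(\rho+D)PR\le C(1+PRD)$$

Thus (6) holds with $R=\min(P,\sqrt J)$.

(c) The numbers $q_n\beta_j$ are non-decreasing within a sweep. Once a step has lowered the load, the inequality $r'(y)\le q_n\beta_j$ holds for the rest of that sweep. The load therefore first rises, by an amount $u_s\ge 0$, to a value $y^+$, and afterwards can only fall.

Every rising step has $q_n\beta_j\le r'(y^+)$, so (4) and (11) give $u_s^2\le Cd_s$. Over a window, the total fall exceeds the total rise by at most 1. The sum in (12) is therefore at most $1+2\sum_su_s\le1+C\sqrt{PD}$, and (6) holds with $R=1$.

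Finally apply Lemma 2, with $P$ the integer part of $cS/J$, $cS/\sqrt{\min(J,S)}$ and $cS$ respectively. If this integer is zero, the assertion follows from $e_S\le L$, q.e.d.

## 3. A multi-period problem with one activity

Let $r\in C^3[0,1]$ satisfy (3), and define:

$$z^*=r(\tfrac12)-\tfrac12r'(\tfrac12)>0,\qquad \beta^*=r'(\tfrac12)/z^*>0$$

Then $r(y)\le z^*(1+\beta^*y)$, with equality at $y=\frac12$.

Consider $M$ identical periods, each with $N$ resources. For $0<a\le1$ the problem is:

$$\text{RP: Maximize}\quad \frac{r\bigl(\sum_{m,i}x_i^m\bigr)}{1+\sum_{m,i}(\beta^*+ia/N)\,x_i^m}$$

subject to:

$$0\le x_i^m\le\frac1{MN};\qquad i=1,\dots,N;\quad m=1,\dots,M$$

The components are numbered as proposed by Mjelde (1983), by $j=(m-1)N+i$. This is a problem RA1 with $B=\beta^*+1$.

The $N$ cost levels of a period approximate a weak quadratic cost. The periods therefore behave like the variables in the example of Sun and Ye (2021): an uneven distribution over the periods travels as a wave and decays slowly. The proof follows the first Fourier coefficient of this wave.

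**Theorem 2**

*There are an even integer $\Lambda\ge2$ and constants $c_0,c>0$, depending only on $r$, with the following property. If $100\le N\le100\sqrt S$, $M=\Lambda N$ and $a=c_0N/S$, then the algorithm for RP, started at $x^0=0$, has*

$$e_S\ge cN/S$$

*Consequently, for all $J\ge10^4\Lambda$ and $S\ge1$, some problem RA1 with the return $r$, with $B=\beta^*+1$ and with at most $J$ resources has $e_S\ge c\sqrt{\min(J,S)}/S$.*

*Proof*

Since $aN\le10^4c_0$, it may be assumed that $a\le1/N$ and that $a$ is as small as required. Until $\Lambda$ and $c_0$ are chosen, no constant depends on them. A resource is called *full* or *empty* when it is at its upper or lower bound.

*(i) The first sweep.* Always $q_n\le z^*$. Hence $r'(y)>q_n\beta_j$ for $y<y^-=\frac12-z^*a/\mu$, and every step ends with a full resource or with $y\ge y^-$. After the first $M/2$ periods the load therefore lies in $[y^-,\frac12]$, and it never falls below $y^-$ again.

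From then on $q\ge z^*-Ca$. A step that raises the load ends with $r'(y)\ge q\beta^*$, and thus with $y\le\frac12+Ca$. Define the break-even cost $v=r'(y)/q$. From the middle of the first sweep onwards:

$$y=\tfrac12+O(a),\quad q=z^*+O(a),\quad v=\beta^*+O(a),\quad \sum_{s\ge2}d_s\le Ca \tag{13}$$

Let $u_m^s\in[0,1]$ be the fraction of the resources of period $m$ that is in use after sweep $s$. Let $\omega=\exp(2\pi\sqrt{-1}/M)$ and

$$Z_s=\frac1M\sum_{m=1}^M\omega^mu_m^s$$

After the first sweep, the first half of the periods uses $\frac12-O(a)$ and the second half uses $O(a)$. Therefore:

$$|Z_1|\ge\frac1{M\sin(\pi/M)}-Ca\ge\frac1\pi-Ca \tag{14}$$

*(ii) The relation between load and use.* During a step, $v$ moves towards $\beta_j$ without passing it. At the end of the step the resource is full if $\beta_j<v$ and empty if $\beta_j>v$. A recalculation of $q$ lowers $v$ by at most $C$ times the increase of $q$.

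Let $\sigma_s$ be the largest distance from $v$ to $[\beta^*,\beta^*+a]$ during sweep $s$. By (13), $\sigma_2\le Ca$. For $s\ge3$, sweep $s-1$ leaves some resource not full and some resource not empty. It thus contains an instant with $v\le\beta^*+a$ and an instant with $v\ge\beta^*$. Only recalculations can create or increase a violation of these inequalities, so $\sigma_s\le C(d_{s-1}+d_s)$. Hence:

$$\sum_{s\ge2}\sigma_s\le Ca \tag{15}$$

Fix $s\ge2$. Let $d_{sm}$ be the increase of $q$ while period $m$ is treated, and let $w$ be the difference between the largest and smallest values of $v$ during this time. Let $\phi(v)$ be the distance from $v$ to the lattice $\beta^*+(a/N)\mathbb Z$.

By (11), the integral of $\phi$ over the values traversed by $v$ in a step is at most $C\Gamma_n$. The jumps of $v$ have total length at most $Cd_{sm}$. The integral of $\phi$ over the whole interval of length $w$ is therefore at most $Cd_{sm}$. It is also at least $(w-2a/N)\,a/(4N)$, so:

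$$w\le2a/N+CNd_{sm}/a$$

Let $y_m$ and $v_m$ be the values at the end of period $m$. The resources of this period with cost below $v_m-w$ are full, and those with cost above $v_m+w$ are empty. Consequently:

$$|au^s_m-(v_m-\beta^*)|\le w+a/N+\sigma_s$$

By (13) and Taylor's formula, with $\kappa=-r''(\frac12)$:

$$r'(\tfrac12)-\kappa(y_m-\tfrac12)+O(a^2)=qv_m=q\beta^*+z^*(v_m-\beta^*)+O(a^2)$$

The weight varies by $d_s$ during the sweep, and $a^2\le a/N$. With $\tau=z^*a/\kappa$, it follows that:

$$y_m=b_s-\tau u_m^s+\varepsilon_m,\qquad |\varepsilon_m|\le C\bigl(a/N+Nd_{sm}/a+\sigma_s+d_s\bigr) \tag{16}$$

where $b_s$ does not depend on $m$.

*(iii) The persistence of the wave.* Let $y_0$ be the load at the beginning of sweep $s$. Then $(u_m^s-u_m^{s-1})/M=y_m-y_{m-1}$, and summation by parts gives:

$$Z_s-Z_{s-1}=(1-\omega)\sum_{m=1}^M\omega^my_m+\omega(y_M-y_0)$$

Define $W_s=Z_s-\omega(y^{s,MN}-\frac12)$, so that $W_s=Z_s+O(a)$. Insert (16), and use $\sum_m\omega^m=0$ and $|1-\omega|\le2\pi/M$. The result is:

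$$W_{s-1}=\zeta W_s+E_s,\qquad \zeta=1+\tau M(1-\omega)$$

$$|E_s|\le C\Bigl(\frac aN+\frac{d_s}{\Lambda a}+\sigma_s+d_s\Bigr)$$

Multiplication by $\zeta$ is nearly a rotation, since

$$|\zeta|^2\le1+4\pi^2(\tau/M+\tau^2)\le1+Ca/N$$

Also $|W_s|\le2$, and hence $|W_s|\ge|W_{s-1}|-Ca/N-|E_s|$. Summation, with (13), (14) and (15), gives:

$$|Z_S|\ge\frac1\pi-C\Bigl(\frac{Sa}N+\frac1\Lambda+a\Bigr)$$

Here $Sa/N=c_0$ and $a\le100c_0$. Choose $\Lambda$ so large and $c_0$ so small that $|Z_S|\ge1/5$.

*(iv) The error.* The least cost of using a fraction $u$ of the resources of one period lies between $(\beta^*u+au^2/2)/M$ and this number plus $a/(MN)$.

Let $\bar u$ be the mean of the $u_m^S$. Compare the allocation after sweep $S$ with the cheapest allocation that uses the fraction $\bar u$ in every period. The load is the same, and the cost is reduced by at least

$$\frac a{2M}\sum_m(u_m^S-\bar u)^2-\frac aN\ \ge\ \frac a2|Z_S|^2-\frac aN\ \ge\ \frac a{100}$$

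Since $f\ge c$ and $g\le C$, it follows that $e_S\ge ca$, which is the first assertion. The second follows with $N=\lfloor\min(\sqrt{J/\Lambda},100\sqrt S)\rfloor$, q.e.d.

## 4. A problem with three activities

The next example adapts the turning lines of Oswald and Zhou (2017). Since $\alpha_{jk}\ge0$, transfers between two activities provide only a quarter of a turn, and three quarter turns in different coordinate planes are combined. The recalculation of the weight may also drive resources to their bounds, so these bounds must be included in the analysis.

Let $K=3$ and $r_k(y)=2y-y^2/2$. For $J\ge6$, put $N=\lfloor J/3\rfloor$, $\delta=\pi/(2N)$ and $\eta_i=\cos^{i-1}\delta\,\sin\delta$.

There are three consecutive groups of resources. Each group has a source activity $k$ and a target activity $l$, with $(k,l)=(1,3),(2,1),(3,2)$ in this order. The resources of a group are $i=0,\dots,N-1$:

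- Resource $0$ has the amount $1/6$ and serves $l$, with effectiveness $1$ and unit cost $b$.
- Resource $i\ge1$ has the amount $\eta_i/10$. It serves $k$ with effectiveness $\sin i\delta$ and $l$ with effectiveness $\cos i\delta$. A use of effectiveness $\alpha$ has the unit cost $b(\alpha-\theta_i)$, where $\theta_i=\min(\sin i\delta,\cos i\delta)$.

All other pairs have $\alpha_{jk}=0$ and $\beta_{jk}=1$. The total amount is at most $\frac12+\frac{3\pi}{20}<1$.

In the *central* allocation, half of each resource $0$ is used, and every other resource is divided equally between its source and its target. The three loads then have a common value $\bar y\in[\frac1{12},1]$. Define:

$$\Theta=\frac3{10}\sum_{i=1}^{N-1}\theta_i\eta_i,\qquad z^c=\tfrac32\bar y^2+(2-\bar y)\Theta,\qquad b=\frac{2-\bar y}{z^c}\le192$$

Conditions (2) and (3) hold with $\mu=1$, $L=2$ and $B=192$.

**Theorem 3**

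*There is an absolute constant $c>0$ such that, for every $J\ge6$, this problem with at most $J$ resources has a feasible starting point for which $e_J\ge c$.*

*Proof*

Let $X$ be the set of feasible allocations that use only the listed pairs and exhaust all resources $i\ge1$. Each such resource has a use with zero cost and positive marginal return. The algorithm therefore remains in $X$ if it is started there with $q_1>0$.

On $X$ the cost is $g=1-b\Theta+b\sum_ky_k$. With $\mathbf 1=(1,1,1)$, it follows that:

$$f-z^cg=-\tfrac12|y-\bar y\mathbf 1|^2 \tag{17}$$

In particular $\bar z\ge z^c$.

Let $\rho>0$ be a small absolute constant. Start from the central allocation, with two of the resources $0$ adjusted so that $y=\bar y\mathbf 1+(\rho,-\rho,0)$. By (17), the total increase of $q$ is at most $\rho^2$.

Put $\xi=y-(2-qb)\mathbf 1=y-\bar y\mathbf 1+O(\rho^2)$. Each step minimizes $|\xi|$ over the current row, within $X$. Each recalculation of $q$ shifts $\xi$, and all these shifts together have length $O(\rho^2)$.

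In the plane $(\xi_k,\xi_l)$ of a group, introduce the orthonormal vectors

$$u_i=(\cos i\delta,\sin i\delta),\qquad p_i=(-\sin i\delta,\cos i\delta)$$

Let $t_i$ be the amount of resource $i$ given to the target. Its step replaces $t_i$ by the feasible value nearest to $t_i-p_i\cdot\xi$, and moves $\xi$ by $p_i$ times the change in $t_i$.

One treatment of a group is called a *pass*. The passes are numbered $\nu=1,2,\dots$, and $a_\nu$ is the value of $\xi_k$ at the beginning of pass $\nu$. Assume for the moment that no resource $0$ reaches a bound. The first step of the pass then gives $(\xi_k,\xi_l)=(a_\nu,0)$.

*(i) A model of a group.* Consider a separate copy of the resources $i\ge1$ of the group. It has the same initial state and receives the same inputs $(a_\nu,0)$, but is not exposed to any shifts. Its state between passes has the form $t_i=(\frac1{20}+T)\eta_i$ with $|T|\le\frac1{20}$, initially with $T=0$.

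To prove this, let $\psi_\nu$ be the number nearest to $a_\nu$ for which $|T+\psi_\nu|\le\frac1{20}$. By induction on $i$, the position after resource $i$ is

$$(a_\nu-\psi_\nu,0)+\psi_\nu(\cos^i\delta)\,u_i$$

Indeed, the unrestricted change of $t_i$ would be $\psi_\nu\eta_i+(a_\nu-\psi_\nu)\sin i\delta$. If the second term is non-zero, the first term reaches a bound and the second points beyond it. The actual change is therefore $\psi_\nu\eta_i$. The identity $u_{i-1}+(\sin\delta)\,p_i=(\cos\delta)\,u_i$ completes the induction.

Thus $T$ is replaced by $T+\psi_\nu$, and the output of the model is:

$$\xi_k=a_\nu-\psi_\nu+\eta_N\psi_\nu,\qquad \xi_l=\gamma\psi_\nu,\qquad \gamma=\cos^N\delta\ge e^{-\pi^2/(4N)} \tag{18}$$

*(ii) Comparison with the model.* Let $\tilde t_i$ and $\tilde\xi$ be the differences between the true and the model values of $t_i$ and $(\xi_k,\xi_l)$. Put $\|\tilde\xi\|_{(i)}=|p_i\cdot\tilde\xi|+|u_i\cdot\tilde\xi|$. Then $\|\tilde\xi\|_{(i)}\le(1+\delta)\|\tilde\xi\|_{(i-1)}$.

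After the step for resource $i$, the numbers $t_i$ and $-p_i\cdot\xi$ are non-decreasing functions of the previous value of $t_i-p_i\cdot\xi$, and their sum equals that value. Hence the step does not increase $|\tilde t_i|+\|\tilde\xi\|_{(i)}$. If $i$ is the resource last treated, the quantity

$$\sum_{i'=1}^{N-1}(1+\delta)^{-i'}|\tilde t_{i'}|+(1+\delta)^{-i}\|\tilde\xi\|_{(i)}$$

can therefore increase only through shifts. It is initially zero, and its last term is reset to zero in each new pass. Since $(1+\delta)^N\le e^{\pi/2}$, the errors in (18), summed over all passes, are $O(\rho^2)$.

The target of pass $\nu$ is not used in pass $\nu+1$, and it is the source of pass $\nu+2$. Consequently:

$$a_{\nu+2}=\gamma\psi_\nu+\varepsilon_\nu,\qquad\sum_\nu|\varepsilon_\nu|\le C\rho^2 \tag{19}$$

with $a_1=\rho+O(\rho^2)$ and $a_2=-\rho+O(\rho^2)$.

*(iii) The resources $0$.* The number $\psi_\nu$ lies between $0$ and $a_\nu$. Hence (19) gives $|a_\nu|\le C\rho$ and

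$$|a_\nu-\psi_\nu|\le|a_\nu|-|a_{\nu+2}|+|\varepsilon_\nu|$$

The source of pass $\nu$ is the target of pass $\nu+1$, so its remaining deviation $\xi_k$ is what the next resource $0$ has to remove. In the first pass the amount to be removed is $O(\rho^2)$. By (18), these amounts total at most $C\rho+12N\delta\,C\rho=O(\rho)$ over the first $3J\le12N$ passes.

The estimate up to pass $\nu+1$ uses the provisional assumption only for the passes up to $\nu$. For small $\rho$, induction therefore shows that no resource $0$ reaches a bound in the first $3J$ passes.

*(iv) The error.* Put $\hat a_\nu=(-1)^{\nu-1}a_\nu$ and $\hat\psi_\nu=(-1)^{\nu-1}\psi_\nu$. For $\nu\le3$ and small $\rho$, one has $\psi_\nu=a_\nu$. For $\nu>3$, the model can always reverse its preceding move $\psi_{\nu-3}$, and therefore:

$$\hat\psi_\nu\ge\min(\hat a_\nu,\hat\psi_{\nu-3})$$

Together with (19), this shows by induction that $\hat a_\nu$ and $\hat\psi_\nu$ are both at least

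$$\gamma^\nu\rho-C\rho^2-\sum_{\nu'\le\nu-2}|\varepsilon_{\nu'}|$$

For $\nu=3J+1$, this is at least $c\rho-C\rho^2$. Thus $|y-\bar y\mathbf 1|\ge c\rho-C\rho^2$ after $J$ sweeps. For a sufficiently small fixed $\rho$, equation (17) gives $e_J\ge c\rho^2$, q.e.d.

## 5. Concluding remarks

For a return as in §3, with $B=\beta^*+1$, large $J$ and small $\epsilon$, Theorems 1 and 2 show that the worst-case number of sweeps needed for the accuracy $\epsilon$ in RA1 is of the exact order

$$\min\bigl(\sqrt J/\epsilon,\ 1/\epsilon^2\bigr)$$

The numbering $j=(m-1)N+i$ attains this worst case even when all periods are identical. With the numbering $j=(i-1)M+m$, the same problem RP is sorted by cost, and $O(1/\epsilon)$ sweeps suffice by Theorem 1(c).

The proofs of Theorems 1 and 2 also apply when the weight is kept fixed at $z^*$, with errors and increases measured in $f-z^*g$. The terms due to recalculation are then absent. Hence $\sqrt{\min(J,S)}/S$ is also the exact worst-case order for ordinary cyclic coordinate ascent on $r(\sum_jx_j)-z^*\sum_j\beta_jx_j$ under (1) and (2). For quadratic $r$, this is a box-constrained quadratic programme of rank one.

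For the classes of data considered, the least constant $A$ for which $e_S\le A/S$ always holds is of order $\sqrt J$ with one activity, and of order $J$ with three. Its order for two activities is not determined here, nor is the exact order of the error for three activities when $S$ is much larger than $J$.
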